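# On Biased Reservoir Sampling with Arbitrary Bias Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A temporal bias function prescribes the probability with which each point of a data stream belongs to the current sample. Aggarwal (2006) showed how to maintain an exponentially biased sample in one pass, and left the case of arbitrary bias functions open. We treat any bias function that is known in advance and does not favor older points over newer ones. We also treat any known family of such functions, with the member chosen at query time independently of the algorithm's random choices. Let $n$ bound the sample size, and let $M(t)$ be the sum, over the first $t$ points, of the largest inclusion probability that can still be requested for each. Every algorithm that stores points whole must hold $M(t)$ of them in expectation. We give a one-pass algorithm that never holds more than $M(t)+O(\log t\,\log^{3/2}n)$ points, apart from data-independent bookkeeping. Its samples have exactly the requested size and inclusion probabilities. For some bias functions, an additive term $\Omega(\log t\,\log^{1/2}n)$ is unavoidable. A simpler variant holds $(1+\epsilon)M(t)+O(\epsilon^{-1}\log t)$ points with constant bookkeeping per slot.

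## 1. INTRODUCTION

Reservoir sampling [17] maintains a uniform sample of a stream of unknown length. When the stream evolves, much of such a sample becomes stale. Aggarwal [2] therefore asked that point $r$ be sampled at time $t$ with probability proportional to a bias function $f(r,t)$, which increases with $r$ and decreases with $t$. His main theorems achieve this approximately for $f(r,t)=e^{-\lambda(t-r)}$. He asked whether one pass suffices for general $f$, and noted that redistributing the sample appears to cost $\Omega(n)$ operations per arrival.

Later work covers several further cases. When each point has a fixed weight, as in forward decay [7], weighted reservoir methods such as Chao's [5] apply. Hentschel, Haas and Tian [11] handle exponential decay exactly, even for unknown arrival rates. For other functions of age, their bounded reservoir modifies the decay beyond a cutoff. Priority sampling [3, 16] supports uniform windows chosen at query time in expected space $O(n\log t)$. For time-based windows, this order is necessary [10] and is attainable in the worst case [4].

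The closest idea to ours is Cohen's multi-objective sampling [6]. It serves a family of weight functions by storing each point with the largest probability that any member assigns to it. With independent inclusions, however, both the storage and the size of each derived sample are random.

The difficulty in the general case is that a normalized inclusion probability can fall and later rise. A point outside the sample may then have to be kept in reserve. The reserve must always contain a sample of the correct size, including on unlikely runs. We obtain the following results for samples of size at most $n$, with the bias function or family known in advance. The benchmark $M(t)$, defined in Section 2, is a lower bound on expected storage for *each* instance.

- Exact sizes and exact inclusion probabilities can be maintained with at most $M(t)+O(\log t\log^{3/2}n)$ stored points, with probability one (Theorem 3.2). The storage is thus optimal for every bias function, including the leading constant, once $n$ exceeds a polylogarithm of $t$.
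- With $(1+\epsilon)M(t)+O(\epsilon^{-1}\log t)$ points, the amortized update time is $O(\epsilon^{-1}\log^2t)$, provided that the terms of $M(t)$ can be evaluated in constant time (Theorem 3.3).
- With additive term $O(\log t\log^2 n)$, linear queries have variance at most a constant times that of independent sampling, when the probabilities are at most $1/2$ (Theorem 4.1).
- Some single bias functions require an additive term $\Omega(\log t\log^{1/2}n)$ (Theorem 5.2). Moreover, storage cannot be bounded in terms of $\sup_tM(t)$ alone (Theorem 5.1).

As in [2], only the individual inclusion probabilities are prescribed. For one fixed exponential bias, the known algorithms need no additive term and remain preferable.

Section 2 defines the storage requirement, and Section 3 gives the algorithms. Section 4 treats query estimation. Section 5 proves the lower bounds, and Section 6 concludes.

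## 2. BIAS FUNCTIONS AND STORAGE REQUIREMENTS

We identify points with their arrival indices and assume exact real arithmetic. Inside asymptotic bounds, $\log x$ means $\log_2(2+x)$. We write $x_+=\max(x,0)$, and use $c,C$ for positive absolute constants.

**DEFINITION 2.1.** *A* target *at time $t$ is a vector $0\le p_1\le\dots\le p_t\le1$ whose sum, its* size, *is an integer at most $n$. A* family *specifies a nonempty set $\mathcal P_t$ of targets for each $t$. A one-pass algorithm holds a reservoir $R_t\subseteq R_{t-1}\cup\{t\}$. It* serves *the family if, for each $p\in\mathcal P_t$, it can output a set $S\subseteq R_t$ such that $|S|=\sum_rp_r$ with probability one and $\Pr[r\in S]=p_r$ for all $r$.*

The requested target must not depend on the algorithm's random choices. A bias function $f$ with sample sizes $n_t\le n$ gives the single target $p_r=n_tf(r,t)/\sum_if(i,t)$. The condition $p_t\le1$ is the restriction on sample size in [2, Theorem 2.1]. We say that $f$ has *sample size $n$* if $n_t=\min(n,t)$.

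Define the *envelope* and the *storage requirement* by

$$q(r,t)=\sup\{p_r:\ p\in\mathcal P_s,\ s\ge t\},\qquad M(t)=\sum_{r=1}^tq(r,t).$$

**LEMMA 2.1.** *The envelope is nondecreasing in $r$, nonincreasing in $t$, and at most $n/(t-r+1)$. Every algorithm serving the family has $\Pr[r\in R_t]\ge q(r,t)$, and hence $E|R_t|\ge M(t)$.*

PROOF. Monotonicity follows from the definition. A target at time $s\ge t$ has at least $t-r+1$ entries that are at least $p_r$, which gives the upper bound. A point $r\le t$ that is output at time $s\ge t$ must belong to $R_t$. □

## 3. SAMPLING WITH NEAR-MINIMAL SPACE

We store each point with probability slightly above its envelope, and correlate these decisions so that the number of stored points in an interval is nearly deterministic. Thinning the reservoir then gives the right probabilities but a slightly wrong size. We divide the past into zones and cancel the error of each zone in the next younger one.

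In Sections 3.1 and 3.2, $q$ may be any function with values in $[0,1]$ that is nondecreasing in $r$ and nonincreasing in $t$.

### 3.1 Maintaining the Reservoir

We use dyadic merging, as in [4, 8]. A *block of order $j$* is an index interval $(i2^j,(i+1)2^j]$. The *winner* of a block of order 0 is its only point. For a block $B$ of order $j\ge1$, an independent fair coin selects the winner $W_B$ from the winners of its two halves. The other contestant is the *loser* $L_B$, and is said to have *rank* $j$. Each of $W_B,L_B$ is uniform on $B$, and each point has rank $j$ with probability $2^{-j}$.

A point $r$ of rank $j$ receives a *label* $v_r\in(0,1]$ and the *key* $u_r=2^{-j}(1+v_r)$. Put

$$h_j(r,t)=\min\{1,(2^jq(r,t)-1)_+\},\qquad e_r(t)=\mathbf 1[v_r\le h_j(r,t)]-h_j(r,t).$$

**DEFINITION 3.1.** *The labels are $\Delta$-balanced if each is uniform given all the coins and, with probability one,*
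$$\Big|\sum_{r\in I,\ r\text{ of rank }j}e_r(t)\Big|\le\Delta$$
*for all $j$, all $t$ and all intervals $I\subseteq[1,t]$.*

Such labels are constructed in Section 3.3. They make each key uniform on $(0,1]$. Set $\Gamma=\Delta+4$ and fix $K\ge4\Gamma+6$. At time $t$, let

$$D_j(x)=\sum_{x<r\le t}(2^{-j}-q(r,t))_+\qquad(j\ge0).$$

Let $\tau_j$ be the least nonnegative multiple of $2^{j+1}$ with $D_j(\tau_j)\le K$, and let $\tau_{-1}=t$. The *zones* are $Z_j=(\tau_j,\tau_{j-1}]$. They are deterministic, and $Z_j$ is a union of blocks of order $j$.

**LEMMA 3.1.** *(a) We have $\tau_j\le\tau_{j-1}$. Each $\tau_j$ is nondecreasing in $t$, and is zero when $2^j\ge t$.*

*(b) If $\tau_j>0$, then $\sum_{r\in Z_j}(2^{-j}-q(r,t))_+>K/2-2$, and $q(r,t)<2^{-j}$ for all $r\le\tau_j$.*

PROOF. Since $D_0(t)=0$ and $D_j\le D_{j-1}/2$ for $j\ge1$, we have $D_j(\tau_{j-1})\le K/2$. Rounding $\tau_{j-1}$ down to a multiple of $2^{j+1}$ moves it by at most $2^j$, and so adds at most 1 to $D_j$. Hence $\tau_j\le\tau_{j-1}$. The rest of (a) holds because $D_j(x)$ is nondecreasing in $t$ and $D_j(0)\le t2^{-j}$.

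If $\tau_j>0$, minimality gives $D_j(\tau_j)>K-2$. Subtracting $D_j(\tau_{j-1})$ gives the first claim of (b). In particular, some $r\in Z_j$ has $q(r,t)<2^{-j}$, and monotonicity gives the second claim. □

**ALGORITHM 3.1.** *For $r\in Z_j$, let $w(r,t)=\max\{q(r,t),2^{-j}\}$. At time $t$, retain exactly the points with $u_r\le w(r,t)$.*

By Lemma 3.1(a), $w$ is nondecreasing in $r$ and nonincreasing in $t$. A discarded point is therefore never needed again, and $\Pr[r\in R_t]=w(r,t)$.

All of $Z_0$ is stored. For $j\ge1$, Lemma 3.1(b) gives $w=2^{-j}(1+h_j)$ on $Z_j$. Each order-$j$ block in $Z_j$ thus contributes its winner, and also its loser if the loser's label is at most $h_j$. It contributes nothing else.

**LEMMA 3.2.** *For every interval $I$ inside a zone, $\big||R_t\cap I|-\sum_{r\in I}w(r,t)\big|\le\Gamma$.*

PROOF. The difference is zero in $Z_0$. In $Z_j$ with $j\ge1$, it equals

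$$\big(\#\{W_B\in I\}-2^{-j}|I|\big)+\Big(\sum_{L_B\in I}h_j(L_B,t)-2^{-j}\sum_{r\in I}h_j(r,t)\Big)+\sum_{L_B\in I}e_{L_B}(t),$$

where $B$ ranges over blocks of order $j$. The first term has absolute value at most 2, since only two blocks are cut by $I$. The same bound holds for the second, because $h_j=\int_0^1\mathbf 1[h_j>\alpha]\,d\alpha$ and each set $I\cap\{h_j>\alpha\}$ is an interval. The third has absolute value at most $\Delta$. □

### 3.2 Drawing the Sample

We use pivotal sampling [9, 15]. Given weights $y_r\in[0,1]$ with integer sum, it returns a set of exactly $\sum y_r$ points with inclusion probabilities $y_r$. The inclusion indicators have nonpositive pairwise covariances.

Fix $t$ and a target $p\le q(\cdot,t)$. Define

$$\theta_r=\frac{p_r}{w(r,t)},\qquad \xi_j=\sum_{r\in R_t\cap Z_j}\theta_r-\sum_{r\in Z_j}p_r .$$

Thus $\xi_j$ is the size error that plain thinning would make in $Z_j$. For each order-$j$ block $B\subseteq Z_j$, let

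$$a_B=\min_{r\in B}\,(1-2^jq(r,t))_+,\qquad A_j=\sum_{B\subseteq Z_j}a_B .$$

**ALGORITHM 3.2.** *Give each stored point the weight $y_r=\theta_r$. For every $j$ with $\tau_j>0$ and every order-$j$ block $B\subseteq Z_j$, subtract $\xi_{j+1}a_B/A_j$ from the weight of $W_B$. Apply pivotal sampling to the resulting weights.*

**THEOREM 3.1.** *With $\Delta$-balanced labels, Algorithm 3.1 satisfies, with probability one,*
$$|R_t|\le\sum_{r\le t}q(r,t)+(K+\Gamma)(1+\lceil\log_2t\rceil)\quad\text{for all }t.$$
*For every target $p\le q(\cdot,t)$, Algorithm 3.2 returns exactly $\sum p_r$ distinct points, with inclusion probabilities $p_r$.*

PROOF. *Storage.* At most $1+\lceil\log_2t\rceil$ zones are nonempty. In each, $\sum(w-q)\le D_j(\tau_j)\le K$, and Lemma 3.2 adds at most $\Gamma$.

*The weights lie in $[0,1]$.* Uncorrected weights do, since $p\le q\le w$. Suppose $\tau_j>0$. The function $(1-2^jq(r,t))_+$ is monotone in $r$ and lies in $[0,1]$, so its oscillations over the blocks sum to at most 1. By Lemma 3.1(b),

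$$A_j>K/2-3\ge2\Gamma.\tag{1}$$

Put $\pi_j=2^jp_{\tau_j}$, which is less than 1 by Lemma 3.1(b). For $r\in Z_{j+1}$,

$$\theta_r=\int_0^{p_{\tau_j}}\!\!\int_0^{2^{j+1}}\mathbf 1[p_r>\alpha]\;\mathbf 1[1/w(r,t)>\beta]\,d\beta\,d\alpha.\tag{2}$$

Both $p$ and $w$ are monotone, so each integrand is the indicator of an interval. Lemma 3.2 gives $|\xi_{j+1}|\le2\pi_j\Gamma$. By (1), the correction at $W_B$ has absolute value at most $\pi_ja_B\le\min(\pi_j,a_B)$.

If $a_B>0$, then $w=2^{-j}$ throughout $B$. Hence $\theta_r=2^jp_r\in[\pi_j,1-a_B]$ on $B$, and the corrected weight lies in $[0,1]$.

*The size is exact.* We have $\xi_0=0$. Every other nonempty zone $Z_{j+1}$ has $\tau_j>0$, and the corrections in $Z_j$ sum to $-\xi_{j+1}$. Thus $\sum y_r=\sum p_r$.

*The probabilities are exact.* Set $y_r=0$ outside $R_t$. Before correction, $Ey_r=w(r,t)\theta_r=p_r$. In particular $E\xi_j=0$. For $j\ge1$,

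$$\phi_j:=E[\xi_j\mid\text{coins}]=\sum_{B\subseteq Z_j}\big(\theta_{W_B}+\theta_{L_B}h_j(L_B,t)\big)-\sum_{r\in Z_j}p_r .$$

This depends only on the coins of blocks inside $Z_j$. The winners of the order-$j$ blocks in $Z_j$ are therefore independent of $\phi_{j+1}$. For such a block,

$$E\big[\xi_{j+1}\mathbf 1[W_B=r]\big]=E[\phi_{j+1}]\Pr[W_B=r]=0.$$

So the corrections change no expectation. □

### 3.3 Choosing the Labels

We need the following theorem of Kulkarni, Reis and Rothvoss [12]. For any vectors $x_1,\dots,x_N$ of Euclidean norm at most 1, there are random signs $\sigma_i$ such that, for every $l\le N$, unit vector $z$ and $\lambda>0$,

$$\Pr\Big[\Big|\Big\langle\sum_{i\le l}\sigma_ix_i,\,z\Big\rangle\Big|>\lambda\Big]\le2e^{-\lambda^2/C}.\tag{3}$$

Aden-Ali [1] samples such signs in linear time. The next lemma combines (3) with repeated halving [13] and with the prefix-sum approach of Nikolov [14] to the discrepancy of rectangles.

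**LEMMA 3.3.** *Let $h_1,\dots,h_n:\mathbb N\to[0,1]$ be nonincreasing. There are random labels $v_r$, each uniform on $(0,1]$, with the following properties. Writing $e_r(t)=\mathbf 1[v_r\le h_r(t)]-h_r(t)$, for all $t$, all intervals $I$ and all real $c_r$:*

1. *$|\sum_{r\in I}e_r(t)|=O(\log^{3/2}n)$ on every run;*
2. *$E(\sum_{r\in I}e_r(t))^2=O(\log^2n)$;*
3. *$E(\sum_rc_re_r(t))^2=O(\sum_r c_r^2)$.*

PROOF. Let $b=\lceil\log_2n\rceil$. Give each $r$ the candidate labels $(i-U_r)/2^b$, $1\le i\le2^b$, where $U_r$ is uniform on $[0,1)$. We halve the candidates $b$ times. When each $r$ has $2^k$ candidates, let $F_r^k(t)$ be the fraction of them that are at most $h_r(t)$. Initially $|F_r^b-h_r|\le1/n$, which is within all three bounds.

In round $k=b,\dots,1$, pair the candidates of each $r$ consecutively in sorted order. List all $N\le n^2$ pairs in order of $r$. If pair $i$ consists of candidates $\alpha<\alpha'$ of $r$, put $\chi_i(t)=\mathbf 1[\alpha\le h_r(t)<\alpha']$. We keep $\alpha$ if $\sigma_i=1$ and $\alpha'$ otherwise. Then

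$$F_r^{k-1}(t)-F_r^k(t)=2^{-k}\sum_{i\text{ a pair of }r}\sigma_i\chi_i(t),\tag{4}$$

and at most one summand is nonzero.

Each $\chi_i$ is the indicator of a time interval. These intervals cut time into at most $2N+1$ pieces. Build a balanced binary tree with $d=O(\log n)$ levels on the pieces. Let $g_i$ be the indicator vector of at most $2d$ nodes that partition the $i$-th interval. Let $z_t$ be the indicator vector of the root-to-leaf path of $t$. Then $\chi_i(t)=\langle g_i,z_t\rangle$.

Apply (3) to the vectors $(g_i/\sqrt{4d},\ \mathbf e_i/\sqrt2)$, where $\mathbf e_i$ is the $i$-th standard basis vector. Each sum $\sum_{i\le l}\sigma_i\chi_i(t)$ is then subgaussian at scale $O(d)$. Also $E(\sum_i\sigma_i\gamma_i)^2=O(\sum\gamma_i^2)$ for every fixed vector $\gamma$.

There are at most $N(2N+1)$ distinct prefix sums. With probability at least $1/2$, all have absolute value $O(d^{3/2})$. Resample until this holds, and then multiply all signs by one independent fair sign. Second moments increase by at most a factor of 2, and every $\sigma_i$ becomes fair. Hence the final survivor $v_r$ is uniform on $(0,1]$.

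An interval sum is a difference of two prefix sums. Summing (4) over $k$ proves (1). Summing in $L^2$ by the triangle inequality proves (2) and (3). □

**THEOREM 3.2.** *Every family of targets of size at most $n$ is served by a one-pass algorithm that satisfies, with probability one,*
$$|R_t|\le M(t)+O(\log t\,\log^{3/2}n)\quad\text{for all }t.$$

PROOF. Let $q$ be the envelope. The rank-$j$ points in $(in2^j,(i+1)n2^j]$ form a *batch* of exactly $n$ points. Given the coins, label the batches independently by Lemma 3.3. For this purpose use the functions $h_j(r,\cdot)$, extended by 1 before time $r$.

If $h_j(r,t)=0$, then $e_r(t)=0$. Otherwise $q(r,t)>2^{-j}$, and Lemma 2.1 gives $t-r+1<n2^j$. So at most two batches of rank $j$ contribute at any time, and the labels are $O(\log^{3/2}n)$-balanced. Apply Theorem 3.1 with $K=4\Gamma+6$. □

Coins and labels do not depend on the data and can be generated on demand. The coin of an order-$j$ block is first needed when the block falls inside $[1,\tau_{j-1}]$. Until then, both contestants are stored whatever the outcome. A batch is labeled when its first block reaches this position, which requires tossing $O(nj)$ coins early. Given the times at which $q(r,\cdot)$ crosses specified levels, this takes expected time polynomial in $n$ and $j$. The bookkeeping consists of $\mathrm{poly}(n,\log t)$ numbers, which streams with the same family can share.

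A simpler labeling avoids this cost.

**THEOREM 3.3.** *For $0<\epsilon\le1$, every family is served by an algorithm that always holds at most $(1+\epsilon)M(t)+O(\epsilon^{-1}\log t)$ points. Its bookkeeping, in words, is at most a constant times this bound. An arrival costs $O(\epsilon^{-1}\log^2t)$ amortized operations and evaluations of $q(\cdot,t)$.*

PROOF. Let $k=\lceil1/\epsilon\rceil$. Replace $q$ by $\max\{q,2^{-\lceil\log_2t\rceil}\}$, rounded up to the grid of numbers $2^{-j}(1+i/k)$ with $j\ge1$ and $0\le i\le k$. Both monotonicity properties persist, the sum is at most $(1+\epsilon)M(t)+1$, and each $h_j$ is a multiple of $1/k$.

Divide the points of each rank into consecutive groups of $k$. Within each group, assign the *types* $\kappa_r\in\{1,\dots,k\}$ by a uniform random permutation. Let $v_r=(\kappa_r-U_r)/k$, with independent $U_r$ uniform on $[0,1)$. Then

$$e_r(t)=\sum_{i=1}^k\big(\mathbf 1[\kappa_r=i]-1/k\big)\,\mathbf 1[h_j(r,t)\ge i/k].$$

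For each $i$, the last factor selects an interval, and complete groups inside an interval contribute zero. The labels are therefore $2k$-balanced, and Theorem 3.1 applies.

The rounded envelope takes $O(k\log t)$ values. Binary search finds its breakpoints with $O(k\log^2t)$ evaluations, and these determine all $\tau_j$ in the same time. Toss coins on demand as above; at most $t$ have been tossed by time $t$. Keep one queue of undecided winners for each order, and one current permutation for each rank. Points of equal rank and type expire in arrival order, so one further queue for each rank and type handles deletions. □

**COROLLARY 3.1.** *Let $t\ge n$. With $O(\log t\log^{3/2}n)$ additional points, the following worst-case storage suffices for exact samples of size $n$:*

*(a) $n+n\ln(t/n)$, for all feasible bias functions simultaneously;*

*(b) $n\big(1+e^{-1}\ln(\lambda_2/\lambda_1)\big)/(1-e^{-\lambda_1t})$, for all feasible exponential biases with rates $0<\lambda_1\le\lambda\le\lambda_2$.*

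PROOF. For (a), sum $\min\{1,n/(t-r+1)\}$ over $r$. For (b), a point of age $a=t-r$ has
$$q(r,t)\le\frac{n}{1-e^{-\lambda_1t}}\int_a^{a+1}\max_{\lambda_1\le\lambda\le\lambda_2}\lambda e^{-\lambda x}\,dx .$$
The integral over $[0,\infty)$ equals $1+e^{-1}\ln(\lambda_2/\lambda_1)$. □

Part (a) needs no advance knowledge of the bias, so it also covers decay in wall-clock time with unknown arrival times. In part (b), a thousandfold range of rates has leading term about $3.54n$ once $t\gg1/\lambda_1$.

## 4. APPLICATION TO QUERY ESTIMATION

Let $x_r$ be fixed numbers that vanish where $p_r=0$. The inverse-probability estimator $H=\sum_{r\in S}x_r/p_r$ is unbiased for $\sum x_r$. Under independent inclusions, its variance is $\sum x_r^2(1/p_r-1)$, as in [2, Lemma 4.1]. Our inclusions are dependent, but a slightly larger $K$ gives a comparable bound.

**THEOREM 4.1.** *Run the algorithm of Theorem 3.2 with $K=C\log_2^2(2+n)$, for a sufficiently large constant $C$. It holds at most $M(t)+O(\log t\log^2n)$ points, and $\mathrm{Var}[H]=O(V)$, where $V=\sum_{p_r>0} x_r^2/p_r$.*

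PROOF. The storage bound follows from Theorem 3.1. Put $c_r=x_r/p_r$, with $c_r=0$ if $p_r=0$.

Given $y$, the covariance matrix of pivotal sampling has nonpositive off-diagonal entries and zero row sums. Hence $\mathrm{Var}[H\mid y]\le2\sum c_r^2y_r$, whose expectation is $2V$. It remains to bound the variance of

$$\sum_rc_ry_r=X-\sum_{j:\tau_j>0}\xi_{j+1}G_j,\qquad X=\sum_{r\in R_t}c_r\theta_r,\qquad G_j=\sum_{B\subseteq Z_j}\frac{a_B}{A_j}c_{W_B}.$$

Given the coins, Lemma 3.3(3) bounds the variance of $X$ by $O(\sum_B c_{L_B}^2\theta_{L_B}^2)$. The conditional mean of $X$ is a sum of independent terms, one per block, each with square at most $2c_{W_B}^2\theta_{W_B}^2+2c_{L_B}^2\theta_{L_B}^2$. Since $2^{-j}\theta_r^2\le p_r$ on $Z_j$, we obtain $\mathrm{Var}[X]=O(V)$.

The terms $\xi_{j+1}G_j$ have mean zero and are uncorrelated. Indeed, for $j<k$, the conditional mean of their product given the coins is $\phi_{j+1}G_jG_k\phi_{k+1}$. The last factor has mean zero and is independent of the others.

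By (2), Lemma 3.3(2) and the decomposition in Lemma 3.2, we have $E[\xi_{j+1}^2\mid\text{coins}]=O(\pi_j^2\log^2n)$. Jensen's inequality gives $G_j^2\le A_j^{-1}\sum_{B:a_B>0}c_{W_B}^2$. On these blocks $\pi_j^2\le2^jp_r$. Therefore

$$E(\xi_{j+1}G_j)^2=O\Big(\frac{\log^2n}{A_j}\Big)\sum_{r\in Z_j}c_r^2p_r .$$

By (1), the first factor is $O(1)$. Summing over $j$ completes the proof. □

## 5. LOWER BOUND RESULTS

We now show that the additive term is needed even for one bias function and for expected storage. It suffices to specify one target $p(\cdot,t)$ for each time, such that a probability that becomes zero stays zero. Indeed, let $\gamma_1=1$, and let $\gamma_{t+1}$ be $\gamma_t$ times the least positive entry of $p(\cdot,t)$. Then $f(r,t)=\gamma_tp(r,t)$ is nondecreasing in $r$ and nonincreasing in $t$.

### 5.1 Dependence on the Stream Length

The first construction forces the reservoir to meet many subsets. Part (b) places in a monotone setting the half-subsets example that Cohen [6] used for bottom-$k$ samples.

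**THEOREM 5.1.** *For all $n,b\ge1$, each of the following holds for some bias function with sample size $n$ and every algorithm serving it.*

*(a) At some time $T\le n+2^{O(b)}$, we have $M(T)\le n-1+3b/2$ and $E|R_T|\ge n-1+7b/4$.*

*(b) We have $M(t)\le n+2$ for all $t$, but $E|R_T|\ge n-1+(b+1)/2$ at some time $T\le n+2^{O(b^2)}$.*

PROOF. Let $A_1,\dots,A_N$ be $a$-element subsets of $\{1,\dots,k\}$, listed in nonincreasing order of their largest element. Let $\rho\ge2$ be an integer. Divide the first $T_0$ points into segments $I_1,\dots,I_k$, youngest first, with $|I_i|=N\rho^i$. Put $T=T_0+n-1$.

At time $t\ge n$, give probability 1 to the last $n-1$ points. Spread the remaining unit over $[1,t']$, where $t'=t-n+1$, as follows.

- For $t<T$, spread it uniformly.
- For $t=T+s-1$ with $1\le s\le N$, use the average, over $i\in A_s$, of the uniform distributions on $[\min I_i,t']$.
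- Afterwards, put it on $t'$.

These targets are monotone, and zeros persist. The $k$ windows only lengthen, so each contributes at most $1/a$ to the envelope. Hence $M(T)\le n-1+k/a$, and $M(t)\le n+k/a$ for all $t$.

At most a fraction $1/(\rho-1)$ of the $i$-th window lies outside $I_i$. Let $J$ be the set of indices of segments that meet $R_T$. The sample at time $T+s-1$ shows that $\Pr[J\cap A_s=\emptyset]\le1/(\rho-1)$. Also $|R_T|\ge n-1+|J|$.

For (a), take $k=3b$ and $\rho=25$. Split the indices into triples, and list all pairs within each triple. With probability at least $7/8$, $J$ meets all three pairs of a given triple, and so contains two of its indices.

For (b), take $k=2b$, list all $b$-element subsets, and put $\rho=2N+1$. With probability at least $1/2$, $J$ meets them all, and then $|J|\ge b+1$. □

For $n=1$, part (a) also shows that the term $\log t$ in Theorem 3.3 is necessary for every fixed $\epsilon<1/6$.

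### 5.2 Dependence on the Sample Size

Wei [18] proved that the discrepancy of planar rectangles has order $\log^{3/2}n$. We need a one-sided version with integer weights. The strategy of the following proof is his: reveal one coordinate digit by digit, track a potential, and use bounded differences and a union bound.

For a function $G$ on a finite set $I$, write $\psi_I(G)=\mathrm{mean}_IG-\min_IG$. This functional is nonnegative, convex and unchanged by adding a constant.

**LEMMA 5.1.** *There is a constant $\gamma>0$ such that the following holds for all large $k$. Let $\mu=\lceil\gamma k\rceil$, $Y=16^k$ and $m=\mu Y$. Let $X$ be the set of the $4^k$ multiples of $\mu4^k$ in $[1,m]$. There are $y_1,\dots,y_m\in\{1,\dots,Y\}$ such that, for all integer-valued $g$ on $X$ with $|g|\le m^3$ and all integers $z_i\ge0$ with $\sum z_i\le4m$, the function*
$$s(x,y)=g(x)-\sum_{i\le x}(z_i-\tfrac12)\mathbf 1[y_i\le y]$$
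*satisfies $Q(s):=Y^{-1}\sum_{y=1}^Y\psi_X(s(\cdot,y))\ge ck^{3/2}$.*

PROOF. Choose the $y_i$ independently and uniformly, and write each $y_i-1$ with $2k$ digits in base 4. Fix $(g,z)$. Call $i$ *light* if $z_i\le16$. At least $3m/4$ indices are light.

At level $l=0,\dots,k$, a *strip* is a set of $y$-values sharing their first $k+l$ digits. We divide $X$ into *groups* of $4^l$ consecutive elements. An index $i$ belongs to the group containing the least $x\in X$ with $x\ge i$. A *cell* is a pair consisting of a strip and a group. It contains those $i$ in the group whose $y_i$ lies in the strip. Each level has $Y$ cells, with expected occupancy $\mu$.

Let $\mathcal F_l$ reveal all non-light $y_i$ and the first $k+l$ digits of the light ones. For a level-$l$ strip $S$, put $G_S(x)=E[\mathrm{mean}_{y\in S}\,s(x,y)\mid\mathcal F_l]$. Let $\Phi_l$ be the average of $\psi_I(G_S)$ over the level-$l$ cells $(S,I)$. Then $\Phi_0=0$ and $\Phi_k=Q(s)$.

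*Drift.* Let $S'$ be one of the four substrips of a level-$l$ strip $S$. Let $I$ be a level-$(l+1)$ group with consecutive subgroups $I_1,\dots,I_4$. Writing $m_u=\min_{I_u}G_{S'}$, we have

$$\psi_I(G_{S'})\ge\tfrac14\sum_u\psi_{I_u}(G_{S'})+\tfrac14\big(|m_1-m_3|+|m_2-m_4|\big).$$

By convexity, the first term contributes at least $\Phi_l$ to $E[\Phi_{l+1}\mid\mathcal F_l]$.

Now let $S'$ be the first substrip, and suppose that $(S,I_2)$ contains $N$ light indices. Their next digits do not affect $m_1$. They shift $m_3$ by a sum of $N$ independent terms. Each term is zero with probability $3/4$, and otherwise has a fixed value of magnitude in $[1/4,16]$. Symmetrization and Khintchine's inequality give $E[|m_1-m_3|\mid\mathcal F_l]\ge c\sqrt N$. The same argument applies to $I_3$ and $|m_2-m_4|$.

Let $N^*$ count the light indices of a cell whose group is second or third within its parent, and let $N^*=0$ for other cells. We have shown that

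$$E[\Phi_{l+1}\mid\mathcal F_l]-\Phi_l\ge c\cdot\mathrm{mean}\sqrt{N^*},$$

where the mean is over level-$l$ cells. At each level $l<k$, $\mathrm{mean}\,N^*\ge\mu/4$.

Let $\mathcal E$ be the event that the squared occupancy, averaged over all cells of levels $l<k$, is at most $4\mu^2$. This event does not depend on $(g,z)$, and has probability at least $1/2$ by Markov's inequality. Hölder's inequality gives $\mathrm{mean}\sqrt{N^*}\ge(\mathrm{mean}\,N^*)^{3/2}/(\mathrm{mean}\,N^{*2})^{1/2}$. Applying this over all these levels together, the total drift on $\mathcal E$ is at least $c_1k\sqrt\mu$, for an absolute constant $c_1>0$.

*Fluctuation.* Changing the next digit of a light index $i$ affects only four substrips. In each, it changes $G_{S'}$ by a multiple of $\mathbf 1[x\ge i]$ of magnitude at most 16, which alters $\psi_I$ for at most one group. So $\Phi_{l+1}$ changes by at most $64\mu/m$. Azuma's inequality, applied to at most $km$ digits, gives

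$$\Pr\big[\mathcal E\text{ and }Q(s)<c_1k\sqrt\mu/2\big]\le e^{-c_2km/\mu}$$

with $c_2>0$ absolute. For large $k$, there are at most $2^{5m}(2m^3+1)^{4^k}\le2^{6m}$ pairs $(g,z)$. If $\gamma$ is small enough, the union bound is below $1/2$. Some outcome in $\mathcal E$ therefore works for every pair. □

**THEOREM 5.2.** *For all $n,b\ge1$, there is a bias function with sample size $n$ such that every algorithm serving it satisfies*
$$E|R_t|\ge M(t)+cb\log_2^{3/2}(2n)$$
*at some time $t\le(2n)^{Cb}$. In particular, the excess is $\Omega(\log t\,\log^{1/2}n)$.*

PROOF. For bounded $n$, this follows from Theorem 5.1(a). Otherwise, take the largest $k$ in Lemma 5.1 with $m^2\le n$, so that $k=\Theta(\log n)$.

*Construction.* Divide an initial part of the stream into $b$ *copies*, youngest first. Copy $\ell$ consists of $m$ segments, youngest first, each of $L_\ell=bn^{6\ell}$ points. For $y=0,\dots,Y$, put

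$$c_i(y)=m+1-i-\tfrac12\mathbf 1[y_i\le y].$$

After $n$ further arrivals, run stages $y=0,\dots,Y$. Stage $y$ begins at time $t_y$ and has one time step for each copy $\ell$ and each $x\in X$. There are at most $bn$ steps in all. With $\Sigma=\sum_{i\le x}c_i(y)$ and $n'=n-\lfloor\Sigma\rfloor$, the target at that step is as follows.

- Each point in segment $i\le x$ of copy $\ell$ has probability $c_i(y)/L_\ell$.
- Each younger point, except the last $n'$, has probability $m/L_\ell$. There are at most $4bn^{6\ell-5}$ such points, so their total mass is at most $n^{-4}$.
- All older points have a common positive probability, below $1/(2L_b)$, with total mass at most $n^{-4}$.
- The last $n'-1$ points have probability 1. The point before them receives the mass needed to reach $n$, which lies in $[1/4,1]$.

Use uniform targets before the stages, and the last $n$ points afterwards. All targets are monotone, zeros persist, and the stages end by time $(2n)^{Cb}$.

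*One copy.* Fix $\ell$. Let $N_i(y)$ count the points of segment $i$ in $R_{t_y}$; it is nonincreasing in $y$. At time $t_y$, the envelope has mass exactly $c_i(y)$ on that segment. By Lemma 2.1, each $EN_i(y)-c_i(y)$ is nonnegative. Let $\delta(y)$ be the sum of these surpluses over $i$.

At the step for $(\ell,y,x)$, at least $\lfloor\Sigma\rfloor$ sampled points lie outside the last $n'$. Except with probability $2n^{-4}$, they all lie in segments $1,\dots,x$. Thus, except with probability $2mn^{-4}$,

$$\sum_{i\le x}\big(N_i(y)-c_i(y)\big)\ge-\tfrac12\quad\text{for all }x\in X.\tag{5}$$

Put $g(x)=\sum_{i\le x}(N_i(0)-c_i(0))$ and $z_i=N_i(0)-N_i(Y)$. The function in Lemma 5.1 becomes

$$s(x,y)=\sum_{i\le x}\big(\tilde N_i(y)-c_i(y)\big),$$

where $\tilde N_i(y)$ is $N_i(0)$ for $y<y_i$ and $N_i(Y)$ otherwise. Hence $Es(x,y)\le\delta(0)+\delta(Y)$.

Also $\tilde N_i(y)\ge N_i(y)-P_i(y)$, where $P_i(y)=(N_i(y)-N_i(Y))\mathbf 1[y_i\le y]\ge0$. Since $c_i(y)=c_i(Y)$ when $y_i\le y$, we have $E\sum_iP_i(y)\le\delta(y)$. Using (5), and the bound $s\ge-m^2$ when (5) fails, we get $E[-\min_xs(x,y)]\le\delta(y)+2$. Therefore

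$$EQ(s)\le\delta(0)+\delta(Y)+Y^{-1}\sum_{y=1}^Y\delta(y)+2.\tag{6}$$

Suppose $\delta(0)\le m/2$. Then $E\sum z_i\le m$ and $E\sum N_i(0)\le2m^2$. By Markov's inequality, $(g,z)$ meets the conditions of Lemma 5.1 with probability at least $1/2$. Since $Q\ge0$, the right side of (6) is $\Omega(k^{3/2})$. This also holds trivially when $\delta(0)>m/2$.

*All copies.* By Lemma 2.1, $E|R_{t_y}|-M(t_y)$ is at least the sum of $\delta(y)$ over the copies. Summing (6) over the copies shows that this is $\Omega(bk^{3/2})$ for some $y$. □

## 6. CONCLUSIONS AND SUMMARY

Exact one-pass sampling is possible for every known monotone bias function with feasible sample sizes, and for families from which the bias is chosen at query time. When points are stored whole, the optimal storage is the envelope mass $M(t)$ up to an additive $O(\log t\log^{3/2}n)$. Some bias functions require an additive $\Omega(\log t\log^{1/2}n)$. We have not closed the remaining factor of $\log n$ between these two terms. The results are theoretical, and an experimental study of the variant in Theorem 3.3 is left for future work.

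## 7. REFERENCES

[1] I. Aden-Ali. Optimal Online Discrepancy Minimization in Linear Time. arXiv:2607.04388, 2026.

[2] C. Aggarwal. On Biased Reservoir Sampling in the Presence of Stream Evolution. *VLDB*, pp. 607–618, 2006.

[3] B. Babcock, M. Datar, and R. Motwani. Sampling from a Moving Window over Streaming Data. *SODA*, pp. 633–634, 2002.

[4] V. Braverman, R. Ostrovsky, and C. Zaniolo. Optimal Sampling from Sliding Windows. *PODS*, 2009.

[5] M. T. Chao. A General Purpose Unequal Probability Sampling Plan. *Biometrika*, 69, 1982.

[6] E. Cohen. Multi-Objective Weighted Sampling. arXiv:1509.07445, 2015.

[7] G. Cormode, V. Shkapenyuk, D. Srivastava, and B. Xu. Forward Decay: A Practical Time Decay Model for Streaming Systems. *ICDE*, 2009.

[8] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining Stream Statistics over Sliding Windows. *SODA*, pp. 635–644, 2002.

[9] J.-C. Deville and Y. Tillé. Unequal Probability Sampling without Replacement through a Splitting Method. *Biometrika*, 85, 1998.

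[10] R. Gemulla and W. Lehner. Sampling Time-Based Sliding Windows in Bounded Space. *SIGMOD*, 2008.

[11] B. Hentschel, P. Haas, and Y. Tian. Temporally-Biased Sampling Schemes for Online Model Management. arXiv:1906.05677, 2019.

[12] J. Kulkarni, V. Reis, and T. Rothvoss. Optimal Online Discrepancy Minimization. *STOC*, pp. 1832–1840, 2024.

[13] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of Set-Systems and Matrices. *European Journal of Combinatorics*, 7, 1986.

[14] A. Nikolov. Tighter Bounds for the Discrepancy of Boxes and Polytopes. *Mathematika*, 63, 2017.

[15] A. Srinivasan. Distributions on Level-Sets with Applications to Approximation Algorithms. *FOCS*, 2001.

[16] K. Tangwongsan and S. Tirthapura. Parallel Streaming Random Sampling. arXiv:1906.04120, 2019.

[17] J. S. Vitter. Random Sampling with a Reservoir. *ACM Transactions on Mathematical Software*, 11(1):37–57, 1985.

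[18] Z. Wei. Tight Bounds for Tusnády's Problem in the Plane. arXiv:2610.08130, 2026.
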